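# Thompson Sampling on Multimodal Distributions: An Elementary Proof & Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit's rewards are mixtures of Gaussians, its arms can be ranked by a Lipschitz function of the mixture parameters. Jain, Bhatt and Koppel (2026) state that Thompson sampling then has Bayes regret $\mathsf O(\rho\sqrt{2NM\bar w\,\mathsf T\log N})$. We give a short, self-contained proof using Hölder's inequality, a compactness argument and the Dvoretzky–Kiefer–Wolfowitz inequality. It needs no information theory, confidence bounds or analysis of EM. The bound holds at every horizon with a model-dependent constant, and at all large horizons with constant $1$. We also show that no absolute constant works for all models and horizons at once.

## 1 INTRODUCTION

A learner serving a heterogeneous population may care about one subgroup more than about the average. Jain, Bhatt and Koppel (2026), abbreviated JBK, model this with $N$ arms whose rewards are mixtures of $M$ Gaussians (MoG) with weights at least $\bar w$. Each arm is scored by a $\rho$-sensitive metric of its parameters. Their Theorem 3.5, the one they call a main result, asserts that Thompson sampling under a conjugate prior $\gamma$ satisfies

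$$\mathsf{BR}_{\mathsf T}(\gamma)=\mathsf O\Big(\rho\sqrt{2NM\bar w\,\mathsf T\log N}\Big).\tag{1}$$

This paper is about that theorem.

**Motivating example.** Suppose an arm is scored by the mean of its top mode, and this mode has weight near $\bar w$. Only about one reward in $1/\bar w$ is informative, so the problem gets harder as $\bar w\to0$. Yet the right side of (1) shrinks. Hence the constant in (1) must depend on the model, or else (1) must be read as $\mathsf T\to\infty$. We prove both readings.

**Related Literature and Novelty.** The only earlier argument for (1) that we know is in Appendix F.1 of JBK. It uses the information ratio of Russo and Van Roy (2016), and it is not valid. Its Step 3 bounds the full parameter distance by differences of means alone. Its Step 4 turns a factor $\bar w^{-1}$ into $\bar w$. The explicit inequality reached in its Step 5 is contradicted by Proposition 4.1 below.

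The closest complete proof is that of Bubeck and Liu (2013), who obtain $14\sqrt{N\mathsf T}$ for means of bounded rewards. Like them, we begin with the regret decomposition of Russo and Van Roy (2014). They continue with a tuned confidence bonus, an imported deviation inequality for it, and several tail integrals. We replace these with one observation: *in expectation, the best arm spends as many rounds at each sample size as the played arm does.* After the usual dyadic grouping, Hölder's inequality leaves a geometric series. We have not seen this argument elsewhere.

The estimation step adapts classical ideas: the linear independence argument of Teicher (1963), the minimum distance estimator of Deely and Kruse (1968), and inverse bounds proved by contradiction (Chen, 1995; Ho and Nguyen, 2016; Heinrich and Kahn, 2018). Nguyen et al. (2026) quantify the effect of separation when the means are bounded. Conjugate priors have unbounded means, so we prove the version we need from scratch.

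Kalkanlı and Özgür (2020) showed that Thompson sampling settles on the best arm whenever its regret is sublinear. We reprove an averaged form of this in a few lines. Sellke and Valiant (2026) study general arm scores, with the number of mistakes as the objective.

The **contributions** are:

- A short reduction from Bayes regret to fourth-moment estimation error, with no logarithmic loss (Lemma A.1).
- A proof of (1) in both readings, through a stronger theorem that needs neither conjugacy nor independent arms (Section 3).
- Counterexamples to the uniform reading of (1), and to sensitivity at a single scale (Section 4).

**Notation.** On parameters, $\|\cdot\|$ is the $\ell_1$-norm. On functions, $\|\cdot\|_\infty$ is the supremum norm. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Gaussian density with mean $\mu$ and variance $\nu$ is $\varphi_{\mu,\nu}$.

## 2 MOG REWARDS AND METRICS

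A parameter $\theta=(\theta_m)_{m=1}^M$, with $\theta_m=(\mu_m,\nu_m,w_m)$ and $\sum_m w_m=1$, defines the density $p_\theta=\sum_m w_m\varphi_{\mu_m,\nu_m}$ and its distribution function $F_\theta$. Components are listed by increasing mean. Fix $\bar w,\bar\nu,s>0$, and let $\Theta$ be the closed convex set of parameters satisfying:

**(A1)** (*Variances*) $\nu_m\le1$ for all $m$.

**(A2)** (*Separation*) $w_m\ge\bar w$, $\nu_m\ge\bar\nu$ and $\mu_{m+1}-\mu_m\ge s$ for all relevant $m$.

JBK require $s=\Omega((\bar w\bar\nu)^{-1/2})$. Any $s>0$ suffices here.

**Definition 2.1.** (Sensitivity, after JBK) A metric $m_f:\Theta\to\mathbb R$ is $(\epsilon,\rho)$-sensitive if its values at parameters within distance $\epsilon$ differ by at most $\rho\epsilon$. It is $\rho$-sensitive if this holds for every $\epsilon>0$, that is, if it is $\rho$-Lipschitz.

JBK leave $\epsilon$ unquantified in their theorem and use the Lipschitz inequality in their proof. We use it too, and Proposition 4.2 shows that one fixed $\epsilon$ is not enough. It suffices for $m_f$ to be $\rho$-Lipschitz on a set $S$ carrying the prior, because $\inf_{\eta\in S}\{m_f(\eta)+\rho\|\theta-\eta\|\}$ extends it to $\Theta$.

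## 3 BAYES REGRET FOR MOG METRICS

The instance $\boldsymbol\theta=(\theta^1,\dots,\theta^N)\in\Theta^N$ is drawn from $\gamma$. Given $\boldsymbol\theta$, the arms carry independent i.i.d. reward sequences with densities $p_{\theta^i}$. The $n$-th pull of an arm reveals its $n$-th reward. Write $m_f^i=m_f(\theta^i)$ and let $a^*$ be the best arm. JBK leave tie-breaking free, and we always take the smallest index. The Bayes regret of the played arms $a_1,a_2,\dots$ is

$$\mathsf{BR}_{\mathsf T}(\gamma)=\mathbb E\sum_{k=1}^{\mathsf T}\big(m_f^{a^*}-m_f^{a_k}\big).$$

In round $k$, Thompson sampling draws an instance from the posterior given the history $\mathcal H_{k-1}$ and plays its best arm. As in JBK's analysis, the posterior is exact. Thus $a_k$ and $a^*$ have the same law given $\mathcal H_{k-1}$, and

$$\mathbb E\,g(a_k)=\mathbb E\,g(a^*)\quad\text{for all integrable, $\mathcal H_{k-1}$-measurable } g(1),\dots,g(N).\tag{2}$$

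We use no other property of the algorithm.

**Theorem 3.1.** *There is a constant $L=L(M,\bar w,\bar\nu,s)$ with the following property. Let $m_f$ be $\rho$-sensitive, and let $\gamma$ be any prior on $\Theta^N$ with $B:=\big\|\max_i\|\theta^i\|\big\|_8<\infty$. Then, for all $N$ and $\mathsf T$, Thompson sampling satisfies*

$$\boxed{\mathsf{BR}_{\mathsf T}(\gamma)\le1000\,\rho LB\sqrt{N\mathsf T}}$$

*Moreover, for fixed $\gamma$ and $m_f$, $\mathsf{BR}_{\mathsf T}(\gamma)=o(\sqrt{\mathsf T})$ as $\mathsf T\to\infty$.*

The proof is in Appendix A.1.

Call $\gamma$ *conjugate* if each arm has Dirichlet weights and Normal-Inverse-Gamma means and variances, sorted by mean and conditioned on (A1) and (A2). Before conditioning, each mean is Gaussian given its variance $\nu_m$, with variance proportional to $\nu_m$. The conditioning event has positive probability and forces $\nu_m\le1$. So there is a finite $b$, determined by $\Theta$ and the hyperparameters, with $\mathbb E\exp(\|\theta^i\|^2/b^2)\le2$ for every arm.

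**Corollary 3.2** (Theorem 3.5 of JBK)**.** *Let $\gamma$ be conjugate, let $m_f$ be $\rho$-sensitive, and let $N\ge2$. Then*

$$\boxed{\mathsf{BR}_{\mathsf T}(\gamma)\le C\rho\sqrt{2NM\bar w\,\mathsf T\log N}}$$

*holds in both of the following senses:*

1. *for every $\mathsf T$, with $C$ depending only on $M,\bar w,\bar\nu,s,b$;*
2. *with $C=1$, for every $\mathsf T\ge\mathsf T_0(\gamma,m_f)$.*

The proof is in Appendix A.2. For $N=1$ the regret is zero.

## 4 COUNTEREXAMPLES

The next two results explain our reading of (1). They are proved in Appendices A.3 and A.4, and Section 3 does not depend on them.

**Proposition 4.1.** *Let $N=M=2$, $\bar\nu=1/4$ and $m_f=\max_m\mu_m$, so that $\rho=1$. There is an absolute $c>0$ such that, for all $\bar w\le1/4$, $s>0$ and $\mathsf T\ge1$, some conjugate prior forces every policy to have Bayes regret at least $c\sqrt{\mathsf T/\bar w}$.*

This exceeds the rate in (1) by a factor of order $1/\bar w$. Hence (1) is false with an absolute constant uniform over priors and horizons.

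**Proposition 4.2.** *For any fixed $\epsilon,\rho>0$, there are a conjugate prior and an $(\epsilon,\rho)$-sensitive metric for which every policy has Bayes regret at least $\rho\epsilon\mathsf T^{3/4}/8$ at infinitely many horizons $\mathsf T$.*

**Conclusion and Limitations.** The bound (1) follows from probability matching and the existence of a root-$n$ estimator, which the algorithm never has to compute. Neither $L$ nor $\mathsf T_0$ is explicit. The variational approximation that JBK suggest for implementing the posterior update need not satisfy (2), so neither their argument nor ours covers it.

**Future Work.** It remains to find the sharp finite-horizon dependence on $M$ and $\bar w$, and to handle approximate posteriors.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 3.1

**Proof Outline:** Lemma A.1 turns any root-$n$ estimator into a regret bound. Lemmas A.2 and A.3 supply the estimator. The only result we quote is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990): the empirical distribution function $\hat F$ of $n\ge1$ i.i.d. samples from $F$ satisfies

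$$\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}\qquad(x>0).\tag{3}$$

Throughout, $I$ denotes either a fixed arm or the best arm $a^*$. The expected fraction of mistakes is

$$\kappa=\kappa_{\mathsf T}=\frac1{\mathsf T}\sum_{k=1}^{\mathsf T}\mathbb P(a_k\ne a^*)\le1.$$

**Lemma A.1.** *For each arm $i$ and integer $j\ge0$, let $\hat f_{i,j}$ be a function of the first $2^j-1$ rewards of arm $i$, and put $e_{i,j}=|\hat f_{i,j}-m_f^i|$. If $\|e_{I,j}\|_4\le\sigma2^{-j/2}$ for all $I$ and $j$, then*

$$\mathsf{BR}_{\mathsf T}(\gamma)\le26\,\sigma\kappa^{1/4}\sqrt{N\mathsf T}.$$

*Proof.* Assume $\kappa>0$, since otherwise there is no regret. An arm is at *level* $j$ in a round if its number $n$ of earlier pulls satisfies $2^j\le n+1<2^{j+1}$. Each arm is pulled at most $2^j$ times at level $j$.

**Step 1: Decomposing the Regret.** Let $g_k(i)=\hat f_{i,j}$, where $j$ is the level of arm $i$ in round $k$. This is $\mathcal H_{k-1}$-measurable, so (2) gives

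$$\mathsf{BR}_{\mathsf T}=\mathbb E\sum_{k=1}^{\mathsf T}\Big[m_f^{a^*}-g_k(a^*)+g_k(a_k)-m_f^{a_k}\Big].$$

The bracket vanishes when $a_k=a^*$. Among the other rounds, let $U_j$ count those in which $a^*$ is at level $j$, and let $V_{i,j}$ count those in which arm $i$ is pulled at level $j$. Then

$$\mathsf{BR}_{\mathsf T}\le\sum_{j\ge0}\mathbb E\Big[U_je_{a^*,j}+\sum_iV_{i,j}e_{i,j}\Big].\tag{4}$$

**Step 2: Counting Rounds.** Clearly $U_j\le\mathsf T$ and $V_{i,j}\le2^j$. The played arm is at level $j$ in at most $N2^j$ rounds. By (2), applied to the indicator of being at level $j$, the same holds in expectation for $a^*$. Hence both $\mathbb EU_j$ and $\sum_i\mathbb EV_{i,j}$ are at most $\min(N2^j,\kappa\mathsf T)$.

**Step 3: Summing over Levels.** Hölder's inequality gives $\mathbb E[Ue]\le(\mathbb EU)^{3/4}(\mathbb E[Ue^4])^{1/4}$, and likewise with $\sum_i\mathbb E$ in place of $\mathbb E$. Put $y_j=N2^j/(\kappa\mathsf T)$. The $j$-th term of (4) is at most

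$$
\begin{aligned}
&\min(N2^j,\kappa\mathsf T)^{3/4}\,\big(\mathsf T^{1/4}+(N2^j)^{1/4}\big)\,\sigma2^{-j/2}\\
&\qquad=\sigma\kappa^{1/4}\sqrt{N\mathsf T}\;\min(y_j,1)^{3/4}\big(1+(\kappa y_j)^{1/4}\big)\,y_j^{-1/2}\\
&\qquad\le2\sigma\kappa^{1/4}\sqrt{N\mathsf T}\;\min(y_j,1/y_j)^{1/4}.
\end{aligned}
$$

Since $y_{j+1}=2y_j$, the last factor sums to at most $2/(1-2^{-1/4})<13$. □

**Lemma A.2.** *There is $L=L(M,\bar w,\bar\nu,s)$ such that*

$$\min(1,\|\theta-\eta\|)\le L\|F_\theta-F_\eta\|_\infty\qquad\text{for all }\theta,\eta\in\Theta.$$

*Proof.* We use the following fact.

$(*)$ A nonempty finite sum of distinct Gaussian densities, each multiplied by a nonzero polynomial, is not identically zero.

Indeed, among the terms of largest variance, the one of largest mean dominates all others as $x\to+\infty$.

Suppose the lemma fails. Then there is a sequence of pairs $\theta\ne\eta$, whose index we suppress, such that

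$$\|F_\theta-F_\eta\|_\infty=o(\min(1,\delta)),\qquad\delta=\|\theta-\eta\|.\tag{5}$$

To *centre at $m$* means to translate both mixtures so that the $m$-th mean of $\theta$ is $0$, and then pass to a subsequence on which all coordinates converge in $[-\infty,\infty]$. This preserves (5) and the vector $\theta-\eta$.

The function $w\varphi_{\mu,\nu}(x)$ and its gradient in $(\mu,\nu,w)$ are uniformly bounded for $\nu\in[\bar\nu,1]$ and $w\in[0,1]$. For fixed $x$, both tend to $0$ as $|\mu|\to\infty$. So components whose means escape to infinity drop out of the limits below.

**Step 1: Matching Components.** Centre at $m$. Then $p_\theta-p_\eta$ converges pointwise and boundedly to a difference of two Gaussian sums, each with distinct means. By (5), this continuous limit has integral zero on every bounded interval, so it vanishes. By $(*)$, the $m$-th term of the first sum equals a term of the second. That is, $\theta_m-\eta_{\pi(m)}\to0$ for some index $\pi(m)$.

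Do this for $m=1,\dots,M$ in turn. Separation makes $\pi$ strictly increasing, so $\pi$ is the identity and $\delta\to0$.

**Step 2: Linearizing.** Pass to a subsequence on which $(\theta-\eta)/\delta\to v$, where $\|v\|=1$. Write $v_l=(\alpha_l,\beta_l,\omega_l)$ and centre at an $m$ with $v_m\ne0$. By the mean value theorem, $(p_\theta-p_\eta)/\delta$ converges pointwise and boundedly to

$$\sum_l\left[\omega_l+w_l\alpha_l\frac{x-\mu_l}{\nu_l}+w_l\beta_l\frac{(x-\mu_l)^2-\nu_l}{2\nu_l^2}\right]\varphi_{\mu_l,\nu_l}(x).$$

Here the parameters take their limiting values, and the sum runs over those $l$ with $\mu_l$ finite. As before, (5) forces this function to vanish. But the polynomial for $l=m$ is nonzero, because $v_m\ne0$ and $w_m\ge\bar w$. This contradicts $(*)$. □

**Lemma A.3.** *There are estimators $\hat\theta_{i,j}\in\Theta$, based on the first $2^j-1$ rewards of arm $i$, such that*

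$$\big\|\,\|\hat\theta_{I,j}-\theta^I\|\,\big\|_4\le36LB\,2^{-j/2}.$$

*Proof.* Let $\hat F_{i,j}$ be the empirical distribution function of those rewards, with $\hat F_{i,0}\equiv1/2$. Let $\hat\theta_{i,j}$ be the lexicographically first minimizer over $\Theta$ of the continuous coercive function

$$J_{i,j}(\eta)=2^{j/2}\|F_\eta-\hat F_{i,j}\|_\infty+\|\eta\|/B.$$

Write $\theta=\theta^I$, $\hat\theta=\hat\theta_{I,j}$ and $Z=J_{I,j}(\theta)$. Since $J_{I,j}(\hat\theta)\le Z$, both parameters have norm at most $BZ$, and $\|F_{\hat\theta}-F_\theta\|_\infty\le2Z\,2^{-j/2}$. Also $BZ\ge\|\theta\|\ge1$, because the weights sum to $1$. Lemma A.2 now gives

$$\|\hat\theta-\theta\|\le2BZ\min(1,\|\hat\theta-\theta\|)\le4LBZ^2\,2^{-j/2}.$$

It remains to show that $\|Z\|_8\le3$. Let $Y=2^{j/2}\|F_\theta-\hat F_{I,j}\|_\infty$. The arm $I$ is fixed once we condition on $\boldsymbol\theta$, so (3) gives $\mathbb P(Y>y)\le2e^{-y^2}$ for $j\ge1$. The same bound holds for $j=0$, where $Y=1/2$. Hence $\mathbb EY^8\le2\cdot4!=48$, and $\|Z\|_8\le48^{1/8}+1<3$. □

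*Proof of Theorem 3.1.* Apply Lemma A.1 with $\hat f_{i,j}=m_f(\hat\theta_{i,j})$ and $\sigma=36\rho LB$. This gives

$$\mathsf{BR}_{\mathsf T}\le936\,\rho LB\,\kappa_{\mathsf T}^{1/4}\sqrt{N\mathsf T},\tag{6}$$

which proves the first claim.

For the second claim it suffices to show that $\kappa_{\mathsf T}\to0$. Regard arms as integers. Then $\mathbb Ea_k=\mathbb Ea^*$ by (2), so

$$\mathbb P(a_k>a^*)\le\mathbb E(a_k-a^*)_+=\mathbb E(a^*-a_k)_+\le(N-1)\,\mathbb P(a_k<a^*).$$

Let $\Delta>0$ be the smallest positive gap $m_f^{a^*}-m_f^i$, with $\Delta=\infty$ if there is none. By the tie rule, a round with $a_k<a^*$ costs at least $\Delta$. So for every $x>0$,

$$\kappa_{\mathsf T}\le N\left(\mathbb P(\Delta<x)+\frac{\mathsf{BR}_{\mathsf T}}{x\mathsf T}\right).$$

Let $\mathsf T\to\infty$, using the first claim, and then let $x\to0$. □

### A.2 Proof of Corollary 3.2

Markov's inequality and a union bound give

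$$\mathbb P\Big(\max_i\|\theta^i\|^2>b^2(\log N+x)\Big)\le2e^{-x}.$$

Hence $B^2\le b^2(\log N+48^{1/4})\le9b^2\log N$. Part 1 follows from the first claim of Theorem 3.1, with $C=3000Lb/\sqrt{2M\bar w}$. Part 2 follows from the second claim. □

### A.3 Proof of Proposition 4.1

We use Le Cam's two-point method. Let the two arms have i.i.d. parameters $\theta,\theta'$. Reveal $\mathsf T$ rewards of each arm in advance, which can only help the learner. Put $h^2=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$.

Given the unordered pair $\{\theta,\theta'\}$, its two assignments to the arms are equally likely. Their data laws are within total variation distance $\sqrt{2\mathsf T}\,h$, since squared Hellinger distance is subadditive over products. Therefore

$$\mathsf{BR}_{\mathsf T}\ge\frac{\mathsf T}2\,\mathbb E\Big[|\mu_2-\mu_2'|\,\big(1-\sqrt{2\mathsf T}\,h\big)_+\,\mathbf 1\{\theta,\theta'\in\Theta^\circ\}\Big],\tag{7}$$

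where $\Theta^\circ$ is the relative interior of $\Theta$.

First evaluate the right side of (7) under the law

$$\mu_1=0,\qquad\nu_1=\nu_2=\tfrac12,\qquad w_2=2\bar w,\qquad\mu_2=s+\frac G{\sqrt{2\bar w\mathsf T}},$$

with $G$ standard normal. Convexity of squared Hellinger distance gives

$$h^2\le2\bar w\cdot2\big(1-e^{-(\mu_2-\mu_2')^2/4}\big)\le\bar w(\mu_2-\mu_2')^2.$$

Thus $\sqrt{2\mathsf T}\,h\le|G-G'|$, and the right side of (7) is at least

$$\sqrt{\frac{\mathsf T}{8\bar w}}\;\mathbb E\Big[|G-G'|\,(1-|G-G'|)_+\,\mathbf 1\{G,G'>0\}\Big]=:2c\sqrt{\mathsf T/\bar w}.$$

This law is a weak limit of Dirichlet and Normal-Inverse-Gamma laws, obtained by concentrating every coordinate except $\mu_2$. The integrand in (7) is nonnegative and lower semicontinuous. By the portmanteau theorem, one of the approximating laws gives at least $c\sqrt{\mathsf T/\bar w}$. Sorting and conditioning on (A1) and (A2) can only increase the mass of each subset of $\Theta$, so the bound persists. □

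### A.4 Proof of Proposition 4.2

Take $M=1$, $N=2$, $\bar\nu=1/4$ and a conjugate prior with i.i.d. arms. For an integer $l$, let $E_l$ be the event that both means lie in $[l,l+1)$. Put $P_l=\mathbb P(E_l)>0$ and $\mathsf T_l=\lceil P_l^{-4}\rceil$, so that $\mathsf T_l\to\infty$ as $l\to\infty$.

For $\mu\in[l,l+1)$, define $m_f=\rho\epsilon\cdot(\lfloor K_l\mu\rfloor\bmod2)$, with $K_l$ to be chosen. This metric takes values in $\{0,\rho\epsilon\}$, so it is $(\epsilon,\rho)$-sensitive.

Reveal $\mathsf T_l$ rewards of each arm in advance. Let $q$ be the density of these data restricted to $E_l$, so that $\int q=P_l$. Let $q_i\le q$ be the density further restricted to the event that arm $i$ is strictly better. Each of the first $\mathsf T_l$ rounds has expected regret at least $\rho\epsilon\int\min(q_1,q_2)$.

As $K_l\to\infty$, the Riemann–Lebesgue lemma for periodic functions gives $q_i\to q/4$ pointwise. By dominated convergence we can choose $K_l$, independently of the policy, so that $\int\min(q_1,q_2)\ge P_l/8$. Then

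$$\mathsf{BR}_{\mathsf T_l}\ge\rho\epsilon P_l\mathsf T_l/8\ge\rho\epsilon\,\mathsf T_l^{3/4}/8.\qquad\square$$
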